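# Stochastic gradient descent performs variational inference whenever its steady-state is unique, can cycle forever when it is not

Claude

*Autonomous unpublished manuscript*

## Abstract

Chaudhari and Soatto proposed that continuous-time stochastic gradient descent (SGD) drives a free energy, the KL-divergence to its steady-state, to zero. They assume that the steady-state is unique, work with its density, and require an associated force to be divergence-free. We prove that, for every smooth confining loss, uniqueness alone suffices. The gradient noise may have any rank, the steady-state may be singular, and no bracket condition is needed. The same statement is false for general diffusions; it holds for SGD because the Stratonovich drift is a gradient. For initializations in the support of the steady-state, the laws at times $t$ and $t+1$ differ by $O(t^{-1/2})$ in total variation, and this exponent is optimal. The free energy decays exponentially if an explicit modified loss has a minimizer on that support which is an isolated critical point, and it need not have any uniform rate otherwise. Uniqueness cannot be dropped: with two weights and two examples, the law of SGD can be exactly periodic. In fact, every smooth flow on a closed manifold can run inside SGD with rank-one noise.

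**Keywords:** stochastic gradient descent, variational inference, degenerate noise, Fokker–Planck equation, relative entropy, limit cycles

## 1 Introduction

Our main result is that uniqueness of the steady-state is enough to make SGD a variational inference algorithm. Let $\rho_t$ be the law of the weights under continuous-time SGD on a smooth confining loss, with learning rate $\eta$ and batch-size $b$. If there is only one steady-state $\rho^{\rm ss}$, then

$$F(\rho_t)=\frac{\eta}{2b}\,\mathrm{KL}(\rho_t\,\|\,\rho^{\rm ss})\ \downarrow\ 0$$

whenever $F(\rho_0)$ is finite.

Chaudhari and Soatto (2018, Theorem 5) state this with two further requirements: $\rho^{\rm ss}$ has a density, and a force $j$ built from this density satisfies $\nabla\cdot j=0$. Their computation gives $dF/dt\le0$. For the low-rank noise that they measure in deep networks, it does not identify the limit, because the dissipation can vanish while $F$ is positive. The later convergence theorems known to us assume non-degenerate noise, a condition on Lie brackets, or a special form of the loss or the noise (Section 5). We remove both requirements and use none of these substitutes.

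We then determine how quickly SGD settles. Under the same hypothesis, $\|\rho_{t+1}-\rho_t\|_{\rm TV}=O(t^{-1/2})$ from every initial point in the support of $\rho^{\rm ss}$. An example with four weights attains this rate, and shows that $F$ has no uniform rate in general. One isolated minimizer of a modified loss gives exponential decay, even if $\rho^{\rm ss}$ is singular.

Without uniqueness, SGD can have limit cycles in a strong sense. We construct a loss in the plane for which $\rho_t$ is periodic and $F(\rho_t)$ is a positive constant. Starting from a law with finite free energy relative to an ergodic steady-state, this can happen only if another steady-state has a strictly smaller support.

## 2 Background on SGD in continuous time

Let $f_1,\dots,f_N\in C^\infty(\mathbb R^d)$ be the losses of the examples and let $f=\frac1N\sum_kf_k$. The temperature is $\beta^{-1}=\eta/(2b)$.

**Definition 1 (Diffusion matrix).** The covariance of the gradients is

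$$D(x)=\frac1N\sum_{k=1}^N(\nabla f_k-\nabla f)(\nabla f_k-\nabla f)^\top .$$

Its rank is at most $N-1$ and may vary with $x$.

Continuous-time SGD (Li et al., 2017) is the diffusion with generator $L=-\nabla f\cdot\nabla+\beta^{-1}D:\nabla^2$. Its law is a weak solution of

$$\partial_t\rho=\nabla\cdot\big(\rho\,\nabla f+\beta^{-1}\nabla\cdot(D\rho)\big).\tag{FP}$$

We use one Brownian motion per example, as in Gess et al. (2024), and identify vector fields with first-order operators.

**Lemma 2 (SGD is driven by gradients).** *Let*

$$V=f+\frac{\operatorname{tr}D}{2\beta},\qquad \sigma_0=-\nabla V,\qquad \sigma_k=\sqrt{\frac{2}{\beta N}}\;\nabla(f_k-f)\quad(1\le k\le N).$$

*Then $L=\sigma_0+\frac12\sum_{k\ge1}\sigma_k^2$. SGD is therefore realized by the Stratonovich equation*

$$dX_t=\sigma_0(X_t)\,dt+\sum_{k=1}^N\sigma_k(X_t)\circ dW^k_t.\tag{1}$$

Indeed, $\sum_{k\ge1}\sigma_k\sigma_k^\top=2\beta^{-1}D$, and $(\sigma_k\cdot\nabla)\sigma_k=\frac12\nabla|\sigma_k|^2$ because $\sigma_k$ is a gradient. We call $V$ the *modified loss*. The term $\operatorname{tr}D/(2\beta)$ also appears in the implicit regularizer of Smith et al. (2021).

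**Assumption 3 (Confinement).** There are $c_0,K>0$ such that, for all $x$,

$$x\cdot\nabla f(x)-\beta^{-1}\operatorname{tr}D(x)\ge c_0(|x|^2-K).$$

This is in force throughout. It holds for weight decay added to losses with bounded gradients. It also holds for a regularizer $|x|^{2n}$ of high enough degree added to losses with polynomially growing gradients. It implies that (1) does not explode, that its transition kernel $P_t$ is Feller, and that

$$\mathbb E_x|X_t|^2\le e^{-2c_0t}|x|^2+K.\tag{2}$$

We write $\rho_t=\rho_0P_t$. A *steady-state* is a probability measure $\pi$ with $\pi P_t=\pi$ for all $t$, and one exists by (2). It is *ergodic* if every bounded $u$ with $P_tu=u$ $\pi$-a.e. for all $t$ is $\pi$-a.e. constant.

**Assumption 4 (Unique steady-state).** There is exactly one steady-state $\rho^{\rm ss}$. We denote its support by $S$.

Uniqueness is meant among all probability measures, since degenerate noise need not produce densities. It holds if (FP) has only one stationary probability solution. A unique steady-state is ergodic.

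**Definition 5 (Reachable sets).** A *control* is a piecewise constant function $u:[0,T]\to\mathbb R^N$. It is *admissible* at $x$ if the solution of

$$\dot x_t=\sigma_0(x_t)+\sum_{k=1}^Nu_k(t)\,\sigma_k(x_t),\qquad x_0=x,\tag{3}$$

exists on $[0,T]$. Let $S_x$ be the closure of the set of points visited by such paths. A closed set is *invariant* if no such path leaves it. By continuity in the initial point, $S_x$ is invariant.

## 3 SGD performs variational inference for any gradient noise

The free energy is $F(\rho)=\beta^{-1}\mathrm{KL}(\rho\,\|\,\rho^{\rm ss})$. If $\rho^{\rm ss}$ has a density $e^{-\beta\Phi}$ and $H$ denotes entropy, then

$$F(\rho)=\mathbb E_{x\sim\rho}[\Phi(x)]-\beta^{-1}H(\rho)$$

whenever both terms are finite. This is the objective of Chaudhari and Soatto.

**Theorem 6 (Uniqueness suffices).** *Under Assumption 4, $F(\rho_t)$ decreases to zero for every $\rho_0$ with $F(\rho_0)<\infty$.*

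This is a special case of the next result, which allows many steady-states. Both are proven in Appendix C.1.

**Theorem 7 (One critical point suffices).** *Let $\pi$ be an ergodic steady-state whose support equals $S_p$ for some critical point $p$ of $V$. Then $\mathrm{KL}(\rho_t\|\pi)\downarrow0$ whenever $\mathrm{KL}(\rho_0\|\pi)<\infty$. Such a point $p$ exists if no steady-state has support strictly contained in that of $\pi$.*

The proof rests on the following mechanism. The drift vanishes at $p$, so along paths from $p$ it adds no direction to those generated by the noise. This dimension bound passes to the closure $S_p$. A small change in the running time can then be undone by a small change in the noise, and SGD forgets how long it has been running.

**Remark 8 (The gradient structure is needed).** Theorem 6 fails for general vector fields. In the plane, take $\sigma_0=(1-|x|^2)x+(-x_2,x_1)$ and one noise field that is supported in $\{|x|<1/2\}$ and non-zero at the origin. By Lemma A1(d), every steady-state is carried by $\{|x|>1/2\}$, where the motion is deterministic. The only steady-state is thus uniform on the unit circle. The dynamics there is a rotation, which conserves $F$.

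### 3.1 Rates of convergence

We write $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$. The next theorem also covers initial laws with infinite free energy, such as point masses.

**Theorem 9 (SGD settles at rate $t^{-1/2}$).** *Under Assumption 4, there is a constant $C$ such that every $\rho_0$ carried by $S$ satisfies*

$$\|\rho_{t+s}-\rho_t\|\le\frac{C}{\sqrt t}\int(1+|x|^2)\,d\rho_0\qquad(t>0,\ 0\le s\le1),$$

*and $\rho_t\to\rho^{\rm ss}$ weakly. If $S$ has non-empty interior, both conclusions hold for every $\rho_0$ on $\mathbb R^d$.*

The last case includes every steady-state with a continuous density. For the next result, let $\psi(u)=u\log u-u+1\ge0$, so that $\beta F(h\rho^{\rm ss})=\int\psi(h)\,d\rho^{\rm ss}$.

**Theorem 10 (An isolated minimizer gives exponential decay).** *Under Assumption 4, suppose that some minimizer of $V$ on $S$ is isolated among the critical points of $V$ in $S$. Then there are $C,\lambda>0$ such that*

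$$\|P_t(x,\cdot)-\rho^{\rm ss}\|\le C(1+|x|^2)e^{-\lambda t}\qquad(x\in S),$$

*and every $\rho_0=h_0\,\rho^{\rm ss}$ satisfies*

$$F(\rho_t)\le Ce^{-\lambda t}\,\beta^{-1}\int(1+|x|^2)\,\psi(h_0)\,d\rho^{\rm ss}.$$

The hypothesis holds if $V$ is a Morse function. For compact $S$, the bound gives $F(\rho_t)\le C'e^{-\lambda t}F(\rho_0)$. The proofs are in Appendices C.2 and C.3.

### 3.2 Practical implications

**Remark 11 (Singular steady-states are common).** Suppose that the inputs lie in a proper linear subspace, the first layer is fully-connected, and weight decay is used. The components of the first-layer weights orthogonal to this subspace feel no noise and decay to zero. No steady-state then has a density, and the parabolic Hörmander condition fails everywhere. Neither fact obstructs our theorems.

**Remark 12 (Any proof of uniqueness will do).** Suppose, for instance, that for some $c>0$ and all $x,y$,

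$$(\nabla f(x)-\nabla f(y))\cdot(x-y)-\tfrac12\sum_{k\ge1}|\sigma_k(x)-\sigma_k(y)|^2\ge c|x-y|^2 .$$

Two solutions driven by the same noise then approach each other in mean square, which gives uniqueness. This argument by itself controls only a Wasserstein distance. Theorem 6 upgrades it to convergence of the free energy.

**Remark 13 (Loops lose their phase).** Under Assumption 4, Appendix C.1 shows that stationary SGD has a trivial tail $\sigma$-field. The auto-covariance of every square-integrable observable therefore tends to zero. Probability currents may circulate, but they cannot produce an undamped oscillation.

## 4 SGD can be slow, and can cycle

This section shows that the results above are sharp. We are free to prescribe the modified loss and the noise. Given smooth $V,g_1,\dots,g_n$, take the $2n$ examples

$$f\pm\sqrt{\beta n/2}\;g_j,\qquad\text{where}\quad f=V-\tfrac14\sum_j|\nabla g_j|^2.\tag{4}$$

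By Lemma 2, SGD then has drift $-\nabla V$ and the same generator as (1) with noise fields $\nabla g_1,\dots,\nabla g_n$.

Our constructions use a ratchet, in which state-dependent noise causes net motion in a periodic potential (Büttiker, 1987).

**Example 14 (A ratchet made of gradients).** On the circle, take either the single function $g_1=\sin\varphi$, or the pair $g_1=\sqrt2\sin\varphi$, $g_2=\cos\varphi$. Then $\Sigma=\sum_j(g_j')^2$ equals $\cos^2\varphi$ or $1+\cos^2\varphi$. In both cases $\Sigma\cos2\varphi$ has mean $1/4$.

Let $\chi:\mathbb R\to\mathbb R$ have derivative proportional to $e^{\sin2\varphi}$, normalized so that $\chi(\varphi)-\varphi$ is periodic. There is a unique $c>0$ for which

$$v'=\Sigma\cos2\varphi+\tfrac14\Sigma'-c/\chi'$$

has mean zero, and this defines a periodic potential $v$. Since $\chi''=2\chi'\cos2\varphi$, the generator

$$\mathcal L=-v'\partial_\varphi+\tfrac12\sum_j(g_j'\partial_\varphi)^2=\tfrac12\Sigma\,\partial_\varphi^2+\big(\tfrac14\Sigma'-v'\big)\partial_\varphi\qquad\text{satisfies}\qquad\mathcal L\chi=c.\tag{5}$$

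The angle thus advances at mean speed $c$, although every vector field is a gradient.

### 4.1 The rates are optimal

**Theorem 15 (Slow convergence).** *For every $\beta>0$, there is a loss with $d=4$ that satisfies Assumptions 3 and 4 and has the following properties.*

1. *There is $c_1>0$ such that $\|P_{t+1}(x,\cdot)-P_t(x,\cdot)\|\ge c_1t^{-1/2}$ for all $x\in S$ and $t\ge1$.*
2. *For every $t$, the supremum of $F(\rho_t)/F(\rho_0)$ over initial laws with $\rho_0\le2\rho^{\rm ss}$ and $\beta F(\rho_0)=1-\log2$ equals one.*

The exponent in Theorem 9 is therefore optimal, and Theorem 6 admits no uniform rate. See Appendix C.4 for the proof.

### 4.2 Limit cycles

**Theorem 16 (Without uniqueness, SGD can run any flow).** *Fix $\beta>0$.*

1. *There is a loss with $d=N=2$ satisfying Assumption 3, an ergodic steady-state $\pi$, a number $\omega>0$, and a smooth angle-valued function $\vartheta$ on an open annulus carrying $\pi$, such that*
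$$\rho_t=\big(1+\cos(\vartheta-\omega t)\big)\,\pi$$
*is the law of SGD. It has minimal period $2\pi/\omega$, and $\mathrm{KL}(\rho_t\|\pi)=1-\log2$ for all $t$.*

2. *Let $\Psi_t$ be a smooth flow on a closed manifold that preserves a probability measure $\mu$. There is a loss with $N=2$ satisfying Assumption 3, a steady-state $\pi$, and a measurable map $z$ sending $\pi$ to $\mu$, such that*
$$z(X_t)=\Psi_t(z(X_0))\quad\text{almost surely if }X_0\sim\pi .$$
*In particular, $\mathrm{KL}(\rho_t\|\pi)$ is constant if $d\rho_0/d\pi$ is a function of $z$.*

Here the noise has rank at most one. In part 1, the ratchet keeps SGD inside an annulus on which $\vartheta$ is a noiseless clock. Each boundary circle is invariant and carries another steady-state. See Appendix C.5 for the proof.

## 5 Related work

**Convergence in law of SGD:** Barbieri et al. (2025) ask whether solutions of (FP) converge. For degenerate noise, they prove that steady-states exist and that an entropy is monotone. They obtain convergence after adding isotropic noise, or for quadratic losses with constant $D$. Theorems 6, 9 and 16 address their question for general smooth losses. Wojtowytsch (2021) studies isotropic noise proportional to the loss, and Schertzer and Pillaud-Vivien (2024) study least squares. In discrete time, Azizian et al. (2024) describe the long-run distribution under non-degenerate noise, and Shirokoff and Zaleski (2024) prove convergence for separable losses.

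**Degenerate diffusions:** The standard route to ergodicity combines reachability with full-dimensional smoothing somewhere, usually obtained from Hörmander's condition (Arnold and Kliemann, 1987; Mattingly et al., 2002; Shirikyan, 2017). Cass et al. (2021) use the weaker UFG condition on brackets. Ichihara and Kunita (1974) showed that hypoelliptic diffusions can be periodic.

The idea closest to ours is that of Benaïm et al. (2018). For randomly switched vector fields, they obtain exponential ergodicity from an accessible zero of a combination of the fields, together with a bracket condition. For SGD such a zero is automatic. We use it without a bracket condition, and without knowing that the support is a manifold.

**Techniques:** The spaces in Appendix B come from Sussmann's (1973) orbit theorem. Semicontinuity of their dimension along dense orbits is used, for example, by Cannarsa and Sigalotti (2021). Perturbing the noise to obtain regularity goes back to Malliavin and Bismut (1981), and Shirikyan (2017) uses a finite-dimensional, full-rank version. Appendix C.1 adapts the zero-two law of Derriennic (1976) and the martingale view of entropy convergence of Barron (2000). Our rates use the coin-extraction idea behind Mineka's (1973) coupling and the weighted distance of Hairer and Mattingly (2011). The passage from total variation to entropy is a weighted variant of a bound of Cohen et al. (1993). Tao (2017) used Nash's theorem to embed flows in potential-well dynamics, and we use it in a similar way.

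## 6 Discussion

Our results concern the continuous-time model with smooth losses on $\mathbb R^d$. They do not cover discrete updates, rectified linear units, or reflecting boundaries. The constants are not explicit, and we make no claim that $\Phi$ is independent of $\beta$.

Symmetries of a network create invariant subspaces (Chen et al., 2023) and can destroy uniqueness. Theorem 7 still applies to an ergodic steady-state unless every critical point of $V$ in its support is trapped in a smaller closed invariant set. We do not know whether a standard architecture can cycle as in Theorem 16.

# Appendix

## A Standard tools

We use three classical results of stochastic analysis.

- **Support theorem** (Stroock and Varadhan, 1972). For a non-explosive Stratonovich equation with smooth coefficients, the support of the law of the path in $C([0,T])$ is the closure of the set of admissible controlled paths. The unbounded case reduces to the bounded one by cutting off the coefficients outside a ball that contains the path in question. We also apply this to the pair $(X_t,J_t)$, where the invertible matrix $J_t$ solves the linearization of (1) with $J_0=I$.
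- **Flow theorem** (Kunita, 1990, Chapter 4). If the coefficients are smooth and compactly supported, the solution has a version that is smooth in the initial point. Its derivatives are jointly continuous in time and space, and solve the differentiated equations. Parameters are handled as extra constant coordinates.
- **Cameron–Martin theorem.** For deterministic $h\in L^2([0,T])$, the law of $W+\int_0^\cdot h$ is equivalent to that of $W$, and its density has second moment $\exp\|h\|_{L^2}^2$.

The *overlap* of two probability measures is

$$\operatorname{ov}(\mu,\nu)=1-\|\mu-\nu\|=\inf_A\,[\mu(A)+\nu(A^c)].$$

It does not decrease when $P_t$ is applied to both measures. The overlap of two mixtures with the same weights is at least the mixture of the overlaps. By the Feller property, $P_t(\cdot,O)$ is lower semicontinuous for open $O$.

**Lemma A1 (Supports).**

*(a) The support of a steady-state is invariant.*

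*(b) A non-empty closed invariant set carries a steady-state. The function $V$ attains its minimum on this set, and every such minimizer is a critical point of $V$.*

*(c) Under Assumption 4, for every $x\in\mathbb R^d$ and every open $O$ that meets $S$, there is $t$ with $P_t(x,O)>0$.*

*(d) Let $O$ be open, with $P_t(x,O)=1$ for all $x\in O$ and $t\ge0$. If every point can be steered into $O$ by a control, then $O$ carries every steady-state.*

*Proof.* (a) Let $C$ be the support of $\pi$. The function $P_t(\cdot,C^c)$ is lower semicontinuous and has $\pi$-integral zero, so it vanishes on $C$. Paths from $C$ thus stay in $C$, and the support theorem applies.

(b) By the support theorem, the diffusion stays in the set. The averages $t^{-1}\int_0^tP_s(x,\cdot)\,ds$ are tight by (2), and their limit points are steady-states by the Feller property. Assumption 3 gives $V\ge f\to\infty$, so a minimizer exists. The zero control follows $-\nabla V$ and stays in the set. Hence $\nabla V$ vanishes at any minimizer.

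(c) The same averages converge weakly to $\rho^{\rm ss}$, and $\rho^{\rm ss}(O)>0$.

(d) Invariance gives $\int_{O^c}P_n(x,O)\,d\pi=0$ for every integer $n$. For each $x$, the probability $P_n(x,O)$ is positive for all large $n$. Hence $\pi(O^c)=0$. ∎

## B Trading time for noise

Fix a critical point $p$ of $V$. For a control $u$ admissible at $x$, let $x_t$ solve (3) and let $J_t=\partial x_t/\partial x$. Define

$$E(x,u)=\operatorname{span}\{J_t^{-1}\sigma_k(x_t):0\le t\le T,\ 1\le k\le N\}.$$

Define $\widehat E(x,u)$ in the same way with $k=0$ included. Let $r$ be the maximum of $\dim E(x,u)$ over $x\in S_p$ and admissible controls of any duration.

**Lemma A2 (The drift adds no dimension).** *Some control $u$ has $\dim E(p,u)=r$. Moreover, $\dim\widehat E(x,u)\le r$ for all $x\in S_p$ and all admissible $u$.*

*Proof.* Suppose that $u$ leads from $p$ to $y$ with final Jacobian $J$, and let $u*w$ denote $u$ followed by $w$. Then

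$$E(p,u*w)\supset J^{-1}E(y,w),\qquad\widehat E(p,u*w)\supset J^{-1}\widehat E(y,w).$$

For fixed $w$ and $n$, the set of $y$ at which $w$ is admissible and $\dim E(y,w)\ge n$ is open. If it meets $S_p$, it contains a point reached from $p$. The same holds for $\widehat E$. The maxima over $S_p$ of both dimensions are therefore attained at $p$.

It remains to show that $\widehat E(p,u)=E(p,u)$. The flow of a vector field preserves that field. Thus, on an interval where $u$ is constant, the vector $J_t^{-1}(\sigma_0+\sum_ku_k\sigma_k)(x_t)$ is constant. The class of $J_t^{-1}\sigma_0(x_t)$ modulo $E(p,u)$ is then piecewise constant and continuous. It vanishes at $t=0$ because $\sigma_0(p)=0$, so it vanishes throughout. ∎

**Lemma A3 (Laws at nearby times overlap).** *There are $T,s_0,\delta>0$, a relatively open neighborhood $U$ of $p$ in $S_p$, and probability measures $(m_x)_{x\in U}$, such that*

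$$P_t(x,A)\ge2\delta\,m_x(A)^2\qquad(x\in U,\ \ T\le t\le T+s_0,\ \ A\text{ Borel}).\tag{A1}$$

*In particular,*

$$\operatorname{ov}\big(P_T(x,\cdot),P_{T+s}(x,\cdot)\big)\ge\delta\qquad(x\in U,\ \ 0\le s\le s_0).\tag{A2}$$

*If the solution of $\dot x=-\nabla V(x)$ from $x$ stays in $U$ and converges to $p$, then $m_x=m_p$.*

*Proof.* Inequality (A2) follows from (A1) because $m_x(A)^2+m_x(A^c)^2\ge1/2$. If $r=0$, all fields vanish at $p$, so $S_p=\{p\}$ and the lemma is trivial. Assume $r\ge1$.

**Step 1: perturbing time and noise.** Choose a control on $[0,T]$ with $\dim E(p,u)=r$, and let $(x_t^*,J_t^*)$ be its path and Jacobian. As $h$ ranges over piecewise constant functions, the vectors

$$\int_0^T(J_t^*)^{-1}\sum_{k\ge1}h_k(t)\,\sigma_k(x_t^*)\,dt$$

span $E(p,u)$. Indeed, a covector that annihilates all of them annihilates each continuous function $(J_t^*)^{-1}\sigma_k(x_t^*)$. Choose $h^1,\dots,h^r$ giving a basis $e_1,\dots,e_r$. Choose a linear map $\Pi:\mathbb R^d\to\mathbb R^r$ that sends $J_T^*e_1,\dots,J_T^*e_r$ to the standard basis.

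For $q=(x,\theta,a)$ with $|\theta-1|\le1/2$ and $a\in\mathbb R^r$, $|a|\le1$, let $X^q$ solve

$$dX^q=\theta^2\sigma_0(X^q)\,dt+\theta\sum_{k\ge1}\sigma_k(X^q)\circ dW^{a,k},\qquad X_0^q=x,\qquad W^a_t=W_t+\int_0^t\sum_ia_ih^i .$$

Let $J^q$ be its Jacobian. By Brownian scaling and the Cameron–Martin theorem, the law of $(X_t^q,J_t^q)_{t\le T}$ is equivalent to that of $(X_{\theta^2t},J_{\theta^2t})_{t\le T}$. The Cauchy–Schwarz inequality gives

$$\mathbb P(X_T^q\in A)^2\le C_0\,P_{\theta^2T}(x,A),\tag{A3}$$

with $C_0$ independent of $q$ and $A$.

Take an open ball $B$ that contains the path $x^*$, and cut off the fields outside a neighborhood of $\overline B$. Apply the flow theorem on each interval where all $h^i$ are constant. The endpoint $G(q)$ of the cut-off equation is then a smooth random function of $q$. Let $\Lambda$ be the random, relatively open set of $q$ whose cut-off path stays in $B$. For each fixed $q$, the two equations have the same solution and Jacobian almost surely on $\{q\in\Lambda\}$.

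**Step 2: a rank bound.** We claim that, almost surely,

$$\operatorname{rank}\big[\ \partial_aG,\ \ \partial_\theta G,\ \ \partial_xG\,\sigma_0(x)\ \big]\le r\qquad\text{for all }q\in\Lambda\text{ with }x\in S_p.\tag{A4}$$

Fix $q$ with $x\in S_p$, and put $\xi_k(t)=(J_t^q)^{-1}\sigma_k(X_t^q)$ for $0\le k\le N$. Linear dependence is preserved under limits. The support theorem and Lemma A2 therefore show that the span of all $\xi_k(t)$ has dimension at most $r$, almost surely.

On $\{q\in\Lambda\}$, variation of constants gives

$$(J_T^q)^{-1}\partial_{a_i}G=\theta\sum_{k\ge1}\int_0^Th_k^i\,\xi_k\,dt,\qquad (J_T^q)^{-1}\partial_\theta G=2\theta\int_0^T\xi_0\,dt+\sum_{k\ge1}\int_0^T\xi_k\circ dW^{a,k},\tag{A5}$$

and $(J_T^q)^{-1}\partial_xG\,\sigma_0(x)=\xi_0(0)$. Each integral is an almost sure limit of trapezoidal sums along a subsequence of partitions. These sums lie in the span of the $\xi_k(t)$, which is closed. This proves the rank bound for fixed $q$. It then holds simultaneously on a countable dense set of parameters with $x\in S_p$. Openness of $\Lambda$ and continuity give (A4).

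**Step 3: a good event.** Let $q_*=(p,1,0)$. With positive probability, $(X,J)$ is as close as we wish to $(x^*,J^*)$. By (A5), the event that $q_*\in\Lambda$ and $\|\Pi\,\partial_aG(q_*)-I\|<1/2$ thus has positive probability.

By continuity and countable additivity, we can choose first a deterministic $\varepsilon\in(0,1/2)$ and then a deterministic $\varepsilon'\in(0,\varepsilon]$ as follows. On an event $\Omega_0$ of positive probability, (A4) holds and

$$q\in\Lambda,\qquad\|\Pi\,\partial_aG(q)-I\|\le\tfrac12,\qquad|\Pi G(x,\theta,0)-\Pi G(q_*)|<\varepsilon/4$$

whenever $|x-p|\le\varepsilon'$, $|\theta-1|\le\varepsilon'$ and $|a|\le\varepsilon$.

On $\Omega_0$, let $z\in\mathbb R^r$ with $|z|<\varepsilon/4$. The map $a\mapsto a-\Pi G(x,\theta,a)+\Pi G(q_*)+z$ is a $\frac12$-contraction of $\{|a|\le\varepsilon\}$ into its interior. Its fixed point $a(x,\theta,z)$ is measurable by Picard iteration, and is smooth in $(x,\theta,z)$ by the implicit function theorem. Put

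$$\Gamma(x,\theta,z)=G\big(x,\theta,a(x,\theta,z)\big),\qquad\text{so that}\qquad\Pi\,\Gamma=\Pi G(q_*)+z.$$

Let $U=\{x\in S_p:|x-p|<\varepsilon'\}$.

**Step 4: $\Gamma$ does not depend on time.** Let $x\in U$. The matrix $\partial_aG$ has rank $r$, so (A4) places $\partial_\theta\Gamma$ and $\partial_x\Gamma\,\sigma_0(x)$ in its range. Both vectors are annihilated by $\Pi$, which is injective on this range. Hence

$$\partial_\theta\Gamma=0,\qquad\partial_x\Gamma\,\sigma_0(x)=0.\tag{A6}$$

Let $m_x$ be the law of $\Gamma(x,1,Z)$ given $\Omega_0$, where $Z$ is independent and uniform on $\{|z|<\varepsilon/4\}$. The second identity in (A6), together with continuity of $\Gamma$, proves the last assertion of the lemma.

By the first identity, we may replace $\theta=1$ in the definition of $m_x$ by any $\theta$ with $|\theta-1|<\varepsilon'$. We change variables from $z$ to $a$, with Jacobian at most $(3/2)^r$, and use (A3):

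$$m_x(A)\le C_1\,\mathbb E\Big[\mathbf 1_{\Omega_0}\int_{|a|\le\varepsilon}\mathbf 1_A\big(G(x,\theta,a)\big)\,da\Big]\le C_1\int_{|a|\le\varepsilon}\mathbb P(X_T^q\in A)\,da\le C_2\,P_{\theta^2T}(x,A)^{1/2}.$$

This is (A1) with $2\delta=C_2^{-2}$ and $s_0=\varepsilon'T$. ∎

## C Proofs

### C.1 Theorems 6 and 7

Suppose that no steady-state has support strictly contained in $\operatorname{supp}\pi$, and let $p$ minimize $V$ on $\operatorname{supp}\pi$. By Lemma A1, $p$ is critical and $S_p\subset\operatorname{supp}\pi$ carries a steady-state. Hence $S_p=\operatorname{supp}\pi$. This proves the last claim of Theorem 7 and reduces Theorem 6 to its first claim.

Now let $\pi$ be ergodic with support $S_p$, and take $U,T,s_0,\delta$ from Lemma A3. Note that $\pi(U)>0$. Let $X_0\sim\pi$, and put $\mathcal G_t=\sigma(X_s:s\ge t)$.

**The tail is trivial.** Let $Z$ be bounded and $\bigcap_t\mathcal G_t$-measurable. By the Markov property, $\mathbb E[Z\mid X_s,\,s\le t]=u_t(X_t)$ for uniformly bounded functions $u_t$. They satisfy $u_t=P_\tau u_{t+\tau}$ $\pi$-a.e., and $u_t(X_t)\to Z$ in $L^1$.

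Fix $s\in(0,s_0]$ and put $w_t=u_t-u_{t+s}$. For $x\in U$, integrate the triangle inequality against $P_T(x,\cdot)\wedge P_{T+s}(x,\cdot)$. By (A2),

$$\delta|w_t(x)|\le\int|u_t(x)-u_{t+s+T}(y)|\,P_{T+s}(x,dy)+\int|u_{t+s}(x)-u_{t+s+T}(y)|\,P_T(x,dy).$$

By stationarity, the $\pi$-integral of the right-hand side is

$$\mathbb E|u_t(X_t)-u_{t+s+T}(X_{t+s+T})|+\mathbb E|u_{t+s}(X_{t+s})-u_{t+s+T}(X_{t+s+T})|,$$

which tends to zero as $t\to\infty$.

Since $w_t=P_\tau w_{t+\tau}$, the process $w_t(X_t)$ is a bounded martingale. Its $L^1$-limit $Z'$ therefore satisfies $\mathbb E[|Z'|\mathbf 1_U(X_t)]\to0$. Averaging over $t$ and using the mean ergodic theorem gives $\pi(U)\,\mathbb E|Z'|=0$. Thus $w_t=0$ $\pi$-a.e. for every $t$.

As $s\le s_0$ was arbitrary, $u_t=u_0$ $\pi$-a.e. for every $t$, and so $P_tu_0=u_0$. By ergodicity, $u_0$ is constant, and so is $Z$.

**The free energy vanishes.** Write $\rho_t=h_t\pi$. By the Markov property,

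$$h_t(X_t)=\mathbb E[h_0(X_0)\mid X_t]=\mathbb E[h_0(X_0)\mid\mathcal G_t].$$

This is a reverse martingale. Jensen's inequality shows that $\mathrm{KL}(\rho_t\|\pi)=\mathbb E\,\psi(h_t(X_t))$ is non-increasing. Since the tail is trivial, $h_n(X_n)\to1$ almost surely. Finally,

$$0\le\psi(h_n(X_n))\le\mathbb E[\psi(h_0(X_0))\mid\mathcal G_n],$$

and the right-hand side is uniformly integrable. Hence $\mathrm{KL}(\rho_n\|\pi)\to0$. ∎

### C.2 Theorem 9

Let $p$ minimize $V$ on $S$, so that $S=S_p$ by C.1. Put $\mathcal X=\mathbb R^d$ if $S$ has non-empty interior, and $\mathcal X=S$ otherwise. Let $\mathcal K=\{x\in\mathcal X:|x|^2\le8K\}$.

**Overlap on $\mathcal K$.** By Lemma A1(c) and lower semicontinuity, each $x\in S$ has a time $t_x$ and a neighborhood in $S$ on which $P_{t_x}(\cdot,U)$ is bounded below by a positive constant. On that neighborhood, (A2) holds with a smaller $\delta$ and with $T$ replaced by any time beyond $t_x+T$. By compactness, (A2) holds on each compact subset of $S$, with suitable constants.

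If $S$ contains an open ball, apply this to the closure of the ball. Then repeat the argument with the ball in place of $U$ and with $\mathbb R^d$ in place of $S$. In both cases we obtain $T_1$ and $\delta_1\in(0,1]$ such that $e^{-2c_0T_1}\le1/2$ and

$$\operatorname{ov}\big(P_{T_1}(x,\cdot),P_{T_1+s}(x,\cdot)\big)\ge\delta_1\qquad(x\in\mathcal K,\ \ 0\le s\le s_0).$$

**Extracting fair coins.** Fix $s\in(0,s_0]$ and let $M(x,\cdot)=P_{T_1}(x,\cdot)\wedge P_{T_1+s}(x,\cdot)$. We build a chain with $Y_0\sim\rho_0$. Given $Y_{i-1}=x$, toss a fair coin $B_i\in\{0,1\}$, and draw $(I_i,Y_i)$ according to

$$\mathbb P(I_i=1,\ Y_i\in dy)=M(x,dy),\qquad\mathbb P(I_i=0,\ Y_i\in dy)=P_{T_1+sB_i}(x,dy)-M(x,dy).$$

Put $\tau_n=nT_1+s\sum_{i\le n}B_i$ and $N_n=\sum_{i\le n}I_i$. Given the coins, $Y_n$ has law $\rho_{\tau_n}$. Thus, for $t\ge n(T_1+s_0)$,

$$\rho_t=\mathbb E\,P_{t-\tau_n}(Y_n,\cdot),\qquad\rho_{t+s}=\mathbb E\,P_{t-(\tau_n-s)}(Y_n,\cdot).$$

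Condition on all $(I_i,Y_i)$, on $Y_0$, and on the coins with $I_i=0$. The other $N_n$ coins remain independent and fair, because $M$ does not depend on the coin. The total variation distance between a $\mathrm{Binomial}(k,1/2)$ law and its unit shift equals its largest atom, which is at most $(1+k)^{-1/2}$. Therefore

$$\|\rho_{t+s}-\rho_t\|\le\mathbb E\,(1+N_n)^{-1/2}.\tag{A7}$$

**Counting the coins.** With $\varepsilon=\delta_1/(8K)$ and $\kappa=1-\delta_1/8$, every $w\ge0$ satisfies

$$1-\tfrac{\delta_1}{2}\mathbf 1_{\{w\le8K\}}+\varepsilon\big(\tfrac w2+2K\big)\le\kappa\,(1+\varepsilon w).\tag{A8}$$

For $w\le8K$, the left-hand side is $1-\delta_1/4+\varepsilon w/2$. For $w>8K$, it is at most $1+3\varepsilon w/4$, and $\varepsilon w>\delta_1$. Both cases give (A8).

By (2) and (A8), the process $\kappa^{-n}2^{-N_n}(1+\varepsilon|Y_n|^2)$ is a supermartingale. Choose $c_2>0$ with $2^{c_2}\kappa<1$. Markov's inequality and (A7) give

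$$\|\rho_{t+s}-\rho_t\|\le(c_2n)^{-1/2}+(2^{c_2}\kappa)^n\int(1+\varepsilon|x|^2)\,d\rho_0 .$$

Take $n=\lfloor t/(T_1+s_0)\rfloor$; the case $n=0$ is absorbed in $C$. A shift $s\le1$ is a sum of at most $\lceil1/s_0\rceil$ shifts of size at most $s_0$. This proves the bound.

For $\rho_0=\delta_x$, the family $(\rho_t)$ is tight by (2). The bound and the Feller property show that every limit point is a steady-state, so $\rho_t\to\rho^{\rm ss}$ weakly. Dominated convergence extends this to all $\rho_0$ on $\mathcal X$. ∎

### C.3 Theorem 10

Let $p$ be the given minimizer, so that $S=S_p$, and take $U$ from Lemma A3. Choose a closed ball $B$ centered at $p$ such that $B\cap S\subset U$ contains no other critical point. Every minimizer of $V$ on $S$ is critical, so the minimum $v_0$ of $V$ on $\partial B\cap S$ exceeds $V(p)$. We set $v_0=\infty$ if this set is empty.

A gradient trajectory from $U'=\{x\in S\cap\operatorname{int}B:V(x)<v_0\}$ stays in $U'$ and accumulates only at critical points. It therefore converges to $p$. Hence $m_x=m_p$ on $U'$.

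**Total variation.** Let $\mathcal K=\{x\in S:|x|^2\le8K\}$. As in C.2, there is $c_3>0$ such that each $x\in\mathcal K$ has a time $t_x$, taken from a finite set, with $P_{t_x}(x,U')\ge c_3$. By (A1), $P_{t_x+T}(x,A)\ge2c_3\delta\,m_p(A)^2$. Thus

$$\operatorname{ov}\big(P_{t_x+t}(x,\cdot),P_{t_y+t}(y,\cdot)\big)\ge c_3\delta\qquad(x,y\in\mathcal K,\ \ t\ge T).$$

By Theorem 9, removing the shifts $t_x$ and $t_y$ costs $O(t^{-1/2})$, uniformly on $\mathcal K$. We can thus fix $T_2$ with $e^{-2c_0T_2}\le1/2$ such that $P_{T_2}(x,\cdot)$ and $P_{T_2}(y,\cdot)$ have overlap at least $c_3\delta/2$ for all $x,y\in\mathcal K$.

Run two chains with kernel $P_{T_2}$, coupled maximally at each step. Apply (A8) with $\delta_1=c_3\delta/2$ and $w=|x|^2+|y|^2$. It shows that

$$\mathbb E\big[\mathbf 1_{\{Y_n\ne Y_n'\}}\big(1+\varepsilon|Y_n|^2+\varepsilon|Y_n'|^2\big)\big]$$

contracts by the factor $\kappa$ at each step. By (2) and truncation, $\int|x|^2d\rho^{\rm ss}\le K$. Starting from $Y_0=x$ and $Y_0'\sim\rho^{\rm ss}$ gives the first bound at multiples of $T_2$, and monotonicity gives it at all times.

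**Free energy.** Write $\pi=\rho^{\rm ss}$ and $\psi_+(u)=\psi(1+u)$ for $u\ge0$. This function is convex and increasing, and $\psi_+(0)=\psi_+'(0)=0$. We have

$$\psi_+(2u)\le4\psi_+(u),\qquad\psi_+(|u-1|)\le\psi(u)\le4\psi_+(|u-1|).$$

The first inequality holds because $\psi_+''$ is decreasing. The others follow from $u^2/4\le\psi_+(u)\le u^2/2\le\psi(1-u)\le u^2$ on $[0,1]$.

The kernel $R(x,\cdot)=\frac12|P_t(x,\cdot)-\pi|$ has mass $\|P_t(x,\cdot)-\pi\|$. It satisfies $\pi R\le\pi$ because $R(x,\cdot)\le\frac12(P_t(x,\cdot)+\pi)$. We can therefore write $\pi(dx)R(x,dy)=\pi(dy)R^*(y,dx)$ with a sub-probability kernel $R^*$. From

$$\rho_t-\pi=\int(h_0(x)-1)\,\big(P_t(x,\cdot)-\pi\big)\,\pi(dx)$$

we get $|h_t(y)-1|\le\int2|h_0-1|\,dR^*(y,\cdot)$. Jensen's inequality now gives

$$\beta F(\rho_t)\le4\int\psi_+(|h_t-1|)\,d\pi\le4\iint\psi_+\big(2|h_0(x)-1|\big)\,R(x,dy)\,\pi(dx)\le16\int\|P_t(x,\cdot)-\pi\|\,\psi(h_0(x))\,\pi(dx).$$

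Inserting the total variation bound finishes the proof. ∎

### C.4 Theorem 15

**Construction.** Identify $\mathbb R^4$ with $\mathbb C^2$, write $z_i=R_ie^{\mathrm i\alpha_i}$, and put $\varphi=\alpha_1+\alpha_2$. Fix an irrational $\gamma\in(0,1)$, and let $R_1^*=\gamma^{-1/2}$ and $R_2^*=(1-\gamma)^{-1/2}$.

Take smooth cut-offs $\xi$ and $\xi_0$. The first vanishes on $[0,1/4]$ and equals one on $[1/2,\infty)$. The second equals one near zero and vanishes on $[1/4,\infty)$. Put $\Xi=\xi(R_1)\xi(R_2)$. With $v$ from the two-function version of Example 14, let

$$V=Q_1(R_1)+Q_2(R_2)+\Xi\,v(\varphi),$$

$$g_1=\sqrt2\,\Xi\sin\varphi,\qquad g_2=\Xi\cos\varphi,\qquad g_3=\xi_0(R_1)\operatorname{Re}z_1,\qquad g_4=\xi_0(R_2)\operatorname{Re}z_2 .$$

Here $Q_i$ is smooth and even. Its derivative is negative on $(0,R_i^*)$, positive on $(R_i^*,\infty)$, and equal to $R$ for large $R$. We take $Q_i'$ so negative on $[1/4,1/2]$ that $\partial V/\partial R_i\le-1$ there.

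Define the loss by (4). We have $\nabla V=x+O(1)$, and the $g_j$ have bounded first and second derivatives. Assumption 3 follows.

**Uniqueness.** On $O=\{R_1,R_2>1/2\}$ the radii obey $\dot R_i=-Q_i'(R_i)$. So $O$ is absorbing, and $R_i\to R_i^*$ on it. From any point, short controls along $\nabla g_3$ and $\nabla g_4$ make both radii positive, and the zero control then leads into $O$. By Lemma A1(d), every steady-state is carried by $O$, and hence by the torus $\{R_1=R_1^*,\ R_2=R_2^*\}$.

On the torus, all fields are multiples of the unit vector $\nabla\varphi=\gamma\,\partial_{\alpha_1}+(1-\gamma)\,\partial_{\alpha_2}$. The real-valued lift $\varphi_t$ is thus a uniformly elliptic diffusion with generator $\mathcal L$, and

$$\alpha_1(t)-\alpha_1(0)=\gamma(\varphi_t-\varphi_0).\tag{A9}$$

Its time-one transition density is at least some $c_4>0$ on $[0,2\pi]\times[0,4\pi]$. In particular, $\varphi$ has a unique stationary law $\nu$ on the circle.

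For an integer $n\ne0$, the operator $P_1$ preserves the space of bounded functions of the form $e^{\mathrm in\alpha_1}u(\varphi)$. By pairing the endpoints $\varphi$ and $\varphi+2\pi$, we see that its norm on this space, for the supremum norm, is at most

$$1-2\pi c_4\big(2-|1+e^{2\pi\mathrm in\gamma}|\big)<1.$$

Every steady-state therefore annihilates these functions. So the only steady-state is $\nu\otimes\text{uniform}$ in the coordinates $(\varphi,\alpha_1)$.

**Part 1.** Start from $x\in S$. By (A9) and the irrationality of $\gamma$, the point $X_t$ determines the lift $\varphi_t$ through a measurable map that does not depend on $t$. By (5), $\chi(\varphi_t)-\chi(\varphi_0)-ct$ is a martingale with variance at most $Ct$.

Let $t\ge1$ and $n=\lceil C'\sqrt t\rceil$, with $C'$ a large constant. By Chebyshev's inequality, the event $\{\chi(\varphi)-\chi(\varphi_0)\le c(t+n/2)\}$ has probability at least $3/4$ at time $t$ and at most $1/4$ at time $t+n$. Hence

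$$\tfrac12\le\|\rho_{t+n}-\rho_t\|\le n\,\|\rho_{t+1}-\rho_t\|.$$

**Part 2.** For integers $n\ne0$ and $k$, the angle $\Theta=n\alpha_1-k\varphi$ is uniform under $\rho^{\rm ss}$. Take $\rho_0=(1+\cos\Theta)\rho^{\rm ss}$. Then

$$\beta F(\rho_0)=\frac1{2\pi}\int_0^{2\pi}(1+\cos u)\log(1+\cos u)\,du=1-\log2.\tag{A10}$$

By (A9), $\Theta(X_t)-\Theta(X_0)=(n\gamma-k)(\varphi_t-\varphi_0)$. Fix $t$ and choose $n,k$ with $n\gamma-k\to0$. Since $\mathbb E|\varphi_t-\varphi_0|$ is bounded uniformly in the initial point, the law of $\Theta(X_t)$ converges weakly to $(1+\cos u)\,du/2\pi$. The data-processing inequality and lower semicontinuity of the KL-divergence give $\liminf\beta F(\rho_t)\ge1-\log2$. ∎

### C.5 Theorem 16

**A noiseless clock.** Take $v,\chi,c$ from the one-function version of Example 14, and put $\omega=c/2$. For $R>0$, let

$$\mathcal L_R=-R^{-2}v'\partial_\varphi+\tfrac12R^{-4}(\cos\varphi\,\partial_\varphi)^2 .$$

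Then $\mathcal L_1\chi=c$. Fix $R_+>1$ so large that $|\mathcal L_{R_+}\chi|\le c/4$.

In polar coordinates $(R,\alpha)$, let $O=\{1<R<R_+\}$. Choose functions of $R$ with

$$Q'=(R-1)(R_+-R),\qquad A_1'=\frac{Q'}{\omega R^2},\qquad A_2'=-\frac{\omega}{Q'},$$

where $A_2$ is defined only on $(1,R_+)$. Put $\varphi=\alpha+A_1(R)$ and $\vartheta=\alpha+A_2(R)$. On a neighborhood of $\overline O$, set

$$g=\sin\varphi,\qquad V=Q(R)+v(\varphi).$$

Extend both smoothly so that $g=0$ and $V=|x|^2/2$ outside a ball. The two examples given by (4) satisfy Assumption 3.

On $O$ we have

$$\nabla\varphi\cdot\nabla\vartheta=R^{-2}+A_1'A_2'=0,\qquad\nabla Q\cdot\nabla\vartheta=-\omega .$$

Thus $\nabla g\cdot\nabla\vartheta=0$ and $-\nabla V\cdot\nabla\vartheta=\omega$. Until the exit time from $O$, the Stratonovich chain rule gives, for continuous lifts of the angles,

$$\vartheta(X_t)=\vartheta(X_0)+\omega t.\tag{A11}$$

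The function $A_2$ tends to $+\infty$ at $R=1$ and to $-\infty$ at $R=R_+$. The lifted angle $\alpha_t$ would stay finite at a finite exit time. By (A11), SGD therefore never leaves $O$.

**A steady-state in the annulus.** The function

$$\ell=\vartheta-\chi(\varphi)=A_2(R)-A_1(R)-(\chi(\varphi)-\varphi)$$

is single-valued on $O$. It tends to $+\infty$ at the inner circle and to $-\infty$ at the outer one. The function $L\ell=\omega-L[\chi(\varphi)]$ extends continuously to $\overline O$.

On the two circles $Q'=A_1'=0$. The fields are thus tangent to these circles, and $L$ acts there as $\mathcal L_1$ and $\mathcal L_{R_+}$. Hence $L\ell=-c/2$ on the inner circle, and $L\ell\ge c/4$ on the outer one.

Let $\tilde\ell\ge0$ be smooth on $O$ and equal to $|\ell|$ near $\partial O$. Then $L\tilde\ell$ is bounded, and $L\tilde\ell\le-c/8+C\mathbf 1_{\mathcal C}$ for some compact $\mathcal C\subset O$. Dynkin's formula, with localization, gives for $x\in O$

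$$\frac Ct\int_0^tP_s(x,\mathcal C)\,ds\ge\frac c8-\frac{\tilde\ell(x)}t .$$

Any weak limit point of these time averages is a steady-state that gives positive mass to $\mathcal C$. Since $O$ is absorbing, conditioning on $O$ gives another steady-state. By ergodic decomposition, there is an ergodic steady-state $\pi$ with $\pi(O)=1$.

**Part 1.** By (A11), the law of $\vartheta$ under $\pi$ is invariant under all rotations, and so it is uniform. For bounded $u$, (A11) and stationarity give

$$\mathbb E_\pi\big[(1+\cos\vartheta(X_0))\,u(X_t)\big]=\int\big(1+\cos(\vartheta-\omega t)\big)\,u\,d\pi .$$

This is the formula for $\rho_t$. Its minimal period and its divergence follow from the uniformity of $\vartheta$ and from (A10).

**Part 2.** Let $\mathcal Y$ generate $\Psi_t$ on the closed manifold $\mathcal M$, and fix any Riemannian metric on $\mathcal M$. Let $O'$ be a closed annulus that contains $\overline O$ in its interior and avoids the origin. Equip $O'\times\mathcal M$ with the metric

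$$|dx|^2+\big|dy-\omega^{-1}\mathcal Y(y)\,d\alpha\big|^2 .$$

In this metric, the gradient of a function $u$ of $x$ alone is $\big(\nabla u,\ \omega^{-1}d\alpha(\nabla u)\,\mathcal Y\big)$. Consider the Stratonovich equation driven by the gradients of $-V$ and $g$, started in $O\times\mathcal M$. Its first component is the planar process above, and its second component is $y_t=\Psi_{(\alpha_t-\alpha_0)/\omega}(y_0)$.

Define $z(x,y)=\Psi_{A_2(R)/\omega}(y)$. By (A11), $z_t=\Psi_t(z_0)$. In the coordinates $(x,z)$, the dynamics is therefore the product of the planar process and the flow. The product of the planar steady-state with $\mu$ is invariant.

By Nash's (1956) theorem, every compact smooth Riemannian manifold embeds smoothly and isometrically in some $\mathbb R^d$. We apply it to a closed manifold that contains $O'\times\mathcal M$ isometrically. Near $\overline O\times\mathcal M$, extend $V$ and $g$ to be constant along the fibers of a tubular neighborhood. Then extend them to $\mathbb R^d$ so that $g=0$ and $V=|x|^2/2$ outside a ball.

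On $\overline O\times\mathcal M$ the Euclidean gradients equal the intrinsic ones. The process just constructed is therefore SGD for the two examples (4), and Assumption 3 holds. Let $\pi$ now denote the product steady-state. If $\rho_0=h(z)\,\pi$, then $\rho_t=h(\Psi_{-t}z)\,\pi$, and $\mathrm{KL}(\rho_t\|\pi)=\int h\log h\,d\mu$ for all $t$. ∎
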